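# Approximate matroid covering with a linear expected number of independence queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with partitioning the ground set of a loopless matroid into few independent sets. The least possible number of sets is the *covering number* χ. For a graphic matroid it is the edge-arboricity of the graph. Kawano, Otachi and Yamazaki [14, Theorem 3.2] gave a simple algorithm that uses at most kχ sets when the matroid is presented by a flat matrix with at most k nonzero entries per column. For graphs this is the linear-time 2-approximation of [2, 8].

Better ratios are known at a higher cost. For a matroid on n elements, Quanrud [16] solves the problem exactly with Õ(n^{3/2}) independence queries. For a given target number of sets, he solves it to accuracy ε with O(ε⁻¹ n log² n) queries. For a graph with m edges, an optimal partition can be found in m^{1+o(1)} time [12]. For simple graphs and fixed ε, Blumenstock and Fischer [5] find ⌈(1+ε)χ⌉+1 forests in O(m log m) time. Grigorescu and Taziki [13] give a linear-time scheme for the related densest subgraph problem, which does not produce forests.

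We show that the ratio of an approximation scheme can be obtained at linear cost. Let 0 < ε ≤ 1.

- Every loopless matroid can be partitioned into at most **⌈(1+ε)χ⌉ independent sets with O(n/ε²) expected independence queries** (Theorem 3.6). The bound on the number of sets holds in every run and comes with a certificate. In particular, ratio 3/2 costs O(n) expected queries.
- Every constant ratio requires Ω(n) queries (Theorem 4.1).
- Every loopless multigraph without isolated vertices can be partitioned into at most **⌈(1+ε)χ⌉ forests in O(m/ε³) expected time** on a word RAM (Theorem 5.1).

Thus the ratio no longer depends on k, and no flat matrix is needed. To our knowledge, these are the first constant-ratio algorithm for general matroids with linearly many queries and the first linear-time forest partition of general graphs with a constant ratio below 2.

Our general algorithm uses an independence oracle, whereas that of [14] reads only the flat matrix. Section 4 shows that the matrix alone permits no ratio below k. Our query bound is smaller than the approximation bound of [16] when 1/ε = o(log² n), but the algorithm of [16] is deterministic. We obtain a deterministic linear bound only for bounded χ (Theorem 5.2).

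## 2 Preliminaries

Let M = (S, 𝓘) be a loopless matroid whose elements are indexed by 1, …, n. We write ρ for its rank function, cl for its closure operator, and M|T for its restriction to T. A *query* asks whether a given set is independent. The *density* of a nonempty set X is d(X) = |X|/ρ(X), and γ denotes the maximum density. Edmonds' covering theorem [7] states that χ = ⌈γ⌉.

Logarithms have base 2. Put f(b,N) = b log(2+N/b) and f(0,N) = 0. This function is nondecreasing in both arguments, and for z > 0,

$$\sum_i f(b_i,N_i)\le f\Big(\sum_i b_i,\sum_i N_i\Big),\qquad f(b,N)\le b\log(2+N/z)+z. \tag{1}$$

The first inequality follows from Jensen's inequality. The second is clear for b ≥ z. For 0 < b < z, use 2+N/b ≤ (z/b)(2+N/z) and b log(z/b) ≤ z.

To *extend an independent set greedily* by a list of other elements, we scan the list and accept each element that keeps the set independent. The next lemma combines doubling search [3] with the binary search used for matroids in [6, 15].

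**Lemma 2.1** *If a greedy extension by a list of N elements rejects at most b of them, where b ≥ 1, then it can be computed with O(f(b,N)) queries.*

*Proof.* By doubling and then binary search, find the longest prefix of the remaining list that can be added. If it has length s, this takes O(log(2+s)) queries. Accept the prefix, reject the next element, and repeat. There are at most b+1 prefixes, of total length at most N, so (1) gives the bound. □

## 3 An approximation scheme for matroid covering

We first treat a prescribed number q of sets, and then show how to choose q without losing a logarithmic factor.

### 3.1 An algorithm for a given number of sets

Each element has a level, and elements of higher level may displace elements of lower level. This comes from matroid push-relabel [11, 16]. Updating bases greedily in batches is an idea of the auction algorithm of Blikstad and Tu [4]. Raising elements that are likely to be spanned resembles the chain constructions of [9, 10].

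By Lemma 2.1, exchanges are cheap when many are made together. The difficulty is that a few uncovered elements might start a long sequence of small batches. The ingredient we add is that every element, even a covered one, seeks a *reservation* for its next move. Reservations limit the work that a few elements can cause.

Call 1, …, q *colours*. The algorithm maintains levels ℓ(e) ≥ 0, disjoint independent sets P_1, …, P_q, and pairwise disjoint sets R_{c,j} ⊆ {e : ℓ(e) = j}. A member of R_{c,j} holds a reservation for colour c. An element is *covered* if it belongs to some P_c, and *waiting* if it holds no reservation. Define

$$S_j=\{e:\ell(e)\ge j\},\quad n_j=|S_j|,\quad A_{c,j}=P_c\cap S_j,\quad Y_{c,j}=A_{c,j}\cup R_{c,j}.$$

For a parameter p, define

$$w_j=(1+pj)^2,\qquad \Phi=\sum_{j\ge0}w_jn_j,\qquad W=\sum_{c,j}w_j|Y_{c,j}|.$$

**Algorithm RA** (Reservation Algorithm)
input: a loopless matroid M, an integer q ≥ 1, and 0 < p ≤ 1/32
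output: a partition into at most q independent sets, a flat of density at least (1−15p)q, or "fail"

```
 1: set all levels to 0 and all P_c and R_{c,j} to ∅;
 2: while some element is uncovered and Φ < n/p do
 3: begin
 4:   for each waiting element e, in order of index, do
 5:     choose a colour c uniformly at random;
        if e ∉ cl(Y_{c,ℓ(e)}) then add e to R_{c,ℓ(e)}
        else mark e with probability p;
 6:   raise the level of each marked element by 1; erase the marks;
 7:   for each c, let X_c be the set of uncovered elements with a
        reservation for c, and cancel these reservations;
 8:   for each c with X_c ≠ ∅, replace P_c by a greedy basis of
        P_c ∪ X_c, scanning in order of nonincreasing level;
 9:   for each (c,j) such that |A_{c,j}| grew in lines 6–8, keep in
        R_{c,j} only the elements accepted by a greedy extension
        of A_{c,j} by R_{c,j};
10: end;
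11: if all elements are covered then output the nonempty P_c and stop;
12: draw ⌈2/p⌉ pairs independently, (c,j) with probability w_j|Y_{c,j}|/W;
13: if a drawn pair has d(cl(Y_{c,j})) ≥ (1−15p)q then output this flat
    else output "fail";
```

An execution of lines 3–10 is a *round*, and an execution of line 5 is a *try*. A try is *successful* if it creates a reservation. It is *decisive* if it is successful or marks its element.

**Lemma 3.1** *Between tries and between rounds, the sets P_c are disjoint and independent, and each Y_{c,j} is independent and is the disjoint union of A_{c,j} and R_{c,j}. Observed at these times, cl(A_{c,j}) and cl(Y_{c,j}) never shrink. If |A_{c,j}| grows by g in a round, then at most g elements leave R_{c,j} in that round.*

*Proof.* A try clearly preserves these properties. Marked elements hold no reservations, so line 6 changes no level within a set R_{c,j}. The X_c are disjoint sets of uncovered elements, so the P_c stay disjoint and independent.

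Fix (c,j). Let P, A, R be the values of P_c, A_{c,j}, R_{c,j} just before line 6, and use primes for values at the end of the round. Line 8 scans the elements of level at least j first. Hence A′ is a basis of (P ∪ X_c) ∩ S′_j, and this also holds when X_c = ∅. In particular, A′ spans A and R ∩ X_c, and it is disjoint from R − X_c.

If |A′| = |A|, then cl(A′) = cl(A). Therefore R ∩ X_c = ∅, R′ = R, and A′ ∪ R′ is independent. Otherwise line 9 makes A′ ∪ R′ a basis of A′ ∪ (R − X_c). In both cases A′ ∪ R′ spans A ∪ R. This gives |R| − |R′| ≤ |A′| − |A|. □

A level rises by at most one in a round, and w_{j+1} ≤ (1+p)²w_j. By the test in line 2, we therefore always have Φ ≤ n + (1+p)²n/p ≤ 2n/p. Since p(j+1) ≤ 1+pj, it follows that

$$\sum_j (j+1)^i n_j\le 2n/p^{\,i+1}\qquad(i=0,1,2). \tag{2}$$

Call an element *active* if it is uncovered or waiting. Let z_t ≥ 1 be the number of active elements at the start of round t, and let τ_t be the number of tries in that round.

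**Lemma 3.2** *At the end of any round, at most 2n_j decisive tries have been made at level j. Moreover, E[∑τ_t] ≤ 4n/p² and ∑z_t ≤ 2∑τ_t. In particular, RA stops with probability 1.*

*Proof.* An element starts waiting at level j either by reaching that level or by leaving some R_{c,j}. The former has happened n_j times. By Lemma 3.1, the latter has happened at most ∑_c|A_{c,j}| ≤ n_j times. Each decisive try ends one such period of waiting, which proves the first claim.

By (2), there are at most 4n/p decisive tries in all. Given the past, each try is decisive with probability at least p. Hence E[∑τ_t] ≤ 4n/p².

Finally, each element active at the start of a round makes a try or belongs to some X_c in that round. Each membership in X_c uses up a reservation created by a try. Thus ∑z_t ≤ 2∑τ_t. □

An *event at level j* is either a decisive try at level j or one unit of growth of ∑_c|A_{c,j}| over a round. Let h_{j,t} count these events in round t, and put λ_t = log(2+n/z_t). The next lemma is the main step. It says that few events occur while few elements are active.

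**Lemma 3.3** *In every terminating run,*

$$\sum_{j,t}h_{j,t}\lambda_t=O(n/p^2),\qquad \sum_{j,t}(j+1)h_{j,t}\lambda_t=O(n/p^3).$$

*Proof.* Fix a round t and put z = z_t. From the start of this round to the end of the run, let Δ_j count the elements entering S_j, let D_j count the decisive tries at level j, and let G_j be the growth of ∑_c|A_{c,j}|.

At most z elements are uncovered at the start of round t, so G_j ≤ z + Δ_j. At most z elements are waiting at that time. Counting periods of waiting as in Lemma 3.2 gives

$$\Delta_{j+1}\le D_j\le z+\Delta_j+G_j\le 2(z+\Delta_j).$$

As Δ_0 = 0, induction yields z + Δ_j ≤ (2^{j+1}−1)z. Consequently,

$$\sum_{s\ge t}h_{j,s}=D_j+G_j\le 2^{j+3}z_t. \tag{3}$$

Now fix j and let n_j have its final value. By Lemma 3.2 there are at most 3n_j ≤ 3n events at level j. Number them backwards in time. If the i-th event lies in round t, then i ≤ 2^{j+3}z_t by (3), so

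$$\lambda_t\le\log(2+2^{j+3}n/i)\le\log(2^{j+4}n/i)=2j+4+\log(2^{-j}n/i).$$

For u > 0 we have ∑_{i≥1} max{0, log(u/i)} ≤ ∫_0^u log(u/x) dx ≤ 2u. Therefore

$$\sum_t h_{j,t}\lambda_t\le(6j+12)n_j+2^{1-j}n.$$

Sum this over j, with and without the factor j+1, and apply (2). □

**Theorem 3.4** *RA makes O(n/p²) expected queries. Furthermore:*

*(a) if γ ≤ q/2, it outputs a partition with probability at least 1/2;*

*(b) if γ ≤ 2q, it outputs a partition or a flat with probability at least 1/4.*

*Proof.* We first count queries. Put h_t = ∑_j h_{j,t}. A try needs at most one query. In line 8, the scan for colour c rejects at most |X_c| elements, and ∑_c|X_c| ≤ h_t by Lemma 3.1. In line 9, the number of rejections for (c,j) is at most the growth of |A_{c,j}|, and these growths sum to at most h_t. In each of these two lines, the lists have total length at most n.

By Lemma 2.1 and (1), round t costs O(τ_t + z_t + h_tλ_t) queries. Lemmas 3.2 and 3.3 bound the expected total by O(n/p²). Line 13 needs at most n queries per pair.

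We turn to the probabilities. For a try by e at level j, let θ be the fraction of colours c with e ∉ cl(Y_{c,j}) just before the try. Let L be the sum of w_jθ over all tries that mark their element. Given the past, a try succeeds with probability θ. Its expected contribution to L is (1−θ)p·w_jθ ≤ p·w_jθ.

A successful try at level j adds w_j to W, and W never decreases by Lemma 3.1. Hence E[L] ≤ p E[W], where from now on all quantities have their final values. The reservations at level j are held by distinct elements of S_j − S_{j+1}, so

$$W\le\sum_j w_j(2n_j-n_{j+1})=2\Phi-\Psi,\qquad\text{where }\Psi=\sum_j w_jn_{j+1}. \tag{4}$$

Thus W ≤ 4n/p and E[L] ≤ 4n. By Markov's inequality, L ≤ 8n with probability at least 1/2. Also W > 0, because the first try succeeds.

Suppose that L ≤ 8n and that an element remains uncovered. Then n ≤ pΦ, so

$$\Psi\ge\frac{\Phi-n}{(1+p)^2}\ge(1-3p)\Phi,\qquad W\le(1+3p)\Phi,\qquad L\le8p\Phi.$$

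Every e ∈ S_{j+1} was marked exactly once at level j. It then belonged to (1−θ)q of the flats cl(Y_{c,j}), and by Lemma 3.1 it still belongs to them. It follows that

$$\sum_{c,j}w_j|\mathrm{cl}(Y_{c,j})|\ge q(\Psi-L)\ge(1-11p)q\Phi\ge(1-14p)qW. \tag{5}$$

The sets Y_{c,j} are independent and cl(∅) = ∅. So (5) says that the flat of a pair drawn in line 12 has expected density at least (1−14p)q. In particular γ ≥ (1−14p)q > q/2, which proves (a).

For (b), let π be the probability that a drawn flat passes the test in line 13. Then (1−14p)q ≤ (1−15p)q + 2qπ, so π ≥ p/2. Hence some draw passes with probability at least 1 − exp(−1) > 1/2. Together with Pr[L ≤ 8n] ≥ 1/2, this proves (b). □

### 3.2 The complete algorithm

Running RA on all of S for q = 1, 2, 4, … would lose a factor log χ. The following procedure calls RA only after it has removed enough elements to pay for the call.

**Algorithm ROUGH**
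input: a loopless matroid M
output: a partition 𝒫 of S into independent sets

```
 1: T := S; 𝒫 := ∅; q := 1;
 2: while |T| > q do
 3: begin
 4:   open q new empty classes;
 5:   draw uniformly random elements of T without replacement;
        offer each to a uniformly random new class, which accepts
        it if the class stays independent and refuses it otherwise;
        stop after ⌈|T|/2⌉ draws, or when refusals outnumber acceptances;
 6:   add the nonempty new classes to 𝒫; delete their elements from T;
 7:   if refusals never outnumbered acceptances then run RA(M|T, q, 1/32);
 8:   if line 7 produced a partition then add its classes to 𝒫 and set T := ∅
      else q := 2q;
 9: end;
10: add the elements of T to 𝒫 as singletons; output 𝒫;
```

**Lemma 3.5** *ROUGH makes O(n) expected queries, and its output satisfies E[log(|𝒫|/γ)] = O(1).*

*Proof.* Consider an iteration with a acceptances. The first offer is accepted, so a ≥ 1, and there are at most 2a+1 offers. If RA is called, then a is at least a quarter of the size of T at the start of the iteration. By Theorem 3.4, the call then costs O(a) expected queries. The values of a sum to at most n, which gives the query bound.

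Now suppose q ≥ 16γ. Before the i-th draw, at least i elements of T are undrawn, and the closures of the new classes have total size at most γ(i−1). Given the past, the offer is therefore refused with probability at most γ/q ≤ 1/16.

It follows that 15^{refusals − acceptances} is a nonnegative supermartingale starting at 1. It reaches 15 with probability at most 1/15. By Theorem 3.4(a), the iteration ends with T = ∅ with probability at least 7/15.

The first power of two that is at least 16γ is below 32γ. We have shown that q is doubled beyond this value O(1) times in expectation. Since |𝒫| is at most three times the final q, the lemma follows. □

The full scheme improves this partition while halving p.

**Algorithm AS** (Approximation Scheme)
input: a loopless matroid M and 0 < ε ≤ 1
output: a partition 𝒫 of S into independent sets and a nonempty flat F

```
 1: if S is independent then output 𝒫 = {S} and F = S and stop;
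 2: 𝒫 := ROUGH(M); p := 1/16;
 3: repeat
 4:   p := p/2;
 5:   repeat
 6:     q := ⌊(1−p)|𝒫|⌋; run RA(M, q, p);
 7:     if it outputs a partition then replace 𝒫 by this partition;
 8:   until RA outputs a flat F;
 9: until 32p ≤ ε;
10: output 𝒫 and F;
```

**Theorem 3.6** *Let M be a loopless matroid on n elements, given by an independence oracle, and let 0 < ε ≤ 1. Algorithm AS makes O(n/ε²) expected queries, and its output always satisfies*

$$|\mathcal P|\le\lceil(1+\varepsilon)\,d(F)\rceil\le\lceil(1+\varepsilon)\gamma\rceil\le\lceil(1+\varepsilon)\chi\rceil.$$

*Proof.* The claim is clear if S is independent. Otherwise K = |𝒫| always satisfies K ≥ χ ≥ 2. As p ≤ 1/32 in line 6, we have q ≥ K/2 ≥ γ/2. By Theorem 3.4, the expected cost of reaching the next answer other than "fail" is O(n/p²).

Call an execution of lines 4–8 a *phase*. At the end of a phase, q > (1−p)(K−1) − p and q ≤ d(F)/(1−15p) ≤ (1+29p)d(F). Since d(F) ≥ 1,

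$$K-1<\frac{q+p}{1-p}\le\frac{1+30p}{1-p}\,d(F)\le(1+32p)\,d(F). \tag{6}$$

In the last phase 32p ≤ ε, so (6) gives the bound on |𝒫|.

Each replacement in line 7 multiplies K by at most 1−p. By Lemma 3.5, the first phase therefore has O(1) replacements in expectation. By (6), a later phase with parameter p starts with K < (1+64p)γ + 1. Each replacement lowers K by at least max{1, pγ}, and K stays at least γ. So such a phase has at most 65 replacements.

Every phase thus costs O(n/p²) expected queries. These bounds form a geometric series, and the last p exceeds ε/64. □

The flat F certifies the quality of the partition, since d(F) ≤ χ.

**Corollary 3.7** *A loopless matroid can be partitioned into at most 3χ/2 independent sets with O(n) expected queries, and into at most χ+1 independent sets with O(χ²n) expected queries.*

*Proof.* For the first claim take ε = 1/4. The case χ = 1 is solved exactly, and ⌈5χ/4⌉ ≤ 3χ/2 for χ ≥ 2. For the second claim, a run with ε = 1 gives K sets with χ ≤ K ≤ 2χ. Run AS again with ε = 1/K. □

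## 4 Lower bounds

Could the ratio k of [14] be improved by reading only the flat matrix? Let k divide n, and consider the k × n matrix of ones. Deleting the support of any row leaves no column, which corresponds to the empty flat. So this is a flat matrix of both uniform matroids U_{1,n} and U_{k,n}. An algorithm that sees only this matrix and always returns independent sets must return n singletons. On U_{k,n}, this is k times the optimum.

With an oracle, the dependence on n in Theorem 3.6 is best possible. This follows from a standard decision-tree count.

**Theorem 4.1** *Let n be even and K ≥ 2. Suppose that a randomized algorithm makes at most Q queries and, on every direct sum of n/2 parallel pairs, finds a partition into at most K independent sets with probability at least 1/2. Then Q ≥ n/(2K²) − 2.*

*Proof.* Choose the pairing uniformly at random, and fix the algorithm's random choices so that it still succeeds with probability at least 1/2. It now has at most 2^Q possible outputs.

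A partition into at most K sets has a class of size s ≥ n/K. Reveal the partners of the members of this class one at a time. If the first i partners lie outside the class, the next lies inside with probability at least (s−i−1)/n. Thus the class is independent with probability at most exp(−s(s−1)/(2n)). A union bound over the outputs gives

$$\frac12\le 2^Q\exp\Big(-\frac{n}{2K^2}+\frac1{2K}\Big),$$

and the claim follows. □

These matroids have χ = 2. An algorithm that always succeeds can be stopped after twice its bound on the expected number of queries, and it then still succeeds with probability at least 1/2. Hence every constant ratio requires Ω(n) expected queries.

## 5 Applications

### 5.1 Graphic matroid

For graphs we can bound the whole running time. We use a word RAM whose words hold integers polynomial in m and 1/ε, and which draws random words in constant time. We need one data structure.

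**Fact** (Anderson, Blelloch and Tangwongsan [1, Theorem 1.1 and Algorithm 2]). *A minimum-weight spanning forest on ν vertices can be maintained under edge insertions, after O(ν) expected initialization time, so that a batch of b insertions takes O(f(b,ν)) expected time. The update identifies the edges that enter and leave the forest.*

We reverse the weights to obtain maximum-weight forests. Parallel edges cause no difficulty, because the update computes a spanning forest of the batch together with a compressed copy of the old forest.

**Theorem 5.1** *Let G be a loopless multigraph with m edges, no isolated vertices and edge-arboricity χ, and let 0 < ε ≤ 1. A partition of its edges into at most ⌈(1+ε)χ⌉ forests can be found in O(m/ε³) expected time.*

*Proof.* We first implement RA, with n = m, in O(m/p³) expected time. We use instances of the data structure, holding weighted copies of edges. Ties are broken in favour of earlier copies.

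*The sets P_c.* For each colour c we keep an instance 𝒟_c whose forest is P_c. In each round we insert a copy of every edge of X_c and of every marked edge of P_c, with its new level as weight. The old copy of a marked edge is parallel to a heavier copy and drops out. The resulting forest is the greedy basis required in line 8.

*The reservations.* For each pair (c,j) we keep an instance 𝒟_{c,j} with two weights, heavy and light. Its heavy copies span cl(A_{c,j}), and the light copies in its forest represent R_{c,j}.

The tries of a round are inserted as light copies, in one batch per instance, ordered by index. A copy enters the forest exactly when the corresponding try succeeds.

A second batch consists of heavy copies. Each marked edge e that belonged to P_c at the start of the round is inserted into 𝒟_{c,ℓ(e)}, where ℓ(e) is its new level. Each e ∈ X_c is inserted into 𝒟_{c,0}, …, 𝒟_{c,ℓ(e)}. By the description of A′ in the proof of Lemma 3.1, the heavy copies again span cl(A_{c,j}). The light copies that leave are those removed by lines 7 and 9, if line 9 scans in order of reservation.

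*Sizes of the instances.* We create an instance when it is first used. Hash tables locate the instances and give local names to their vertices. When an instance runs out of vertex names, we rebuild it with twice the number it now needs.

Every edge inserted into 𝒟_{c,j} is spanned by the final forest Y_{c,j}, so this instance sees at most 2|Y_{c,j}| vertices. Similarly, 𝒟_c sees at most 2|P_c| vertices. As ∑_c|Y_{c,j}| ≤ 2n_j, inequality (2) shows that the total size and the expected rebuilding time are O(m/p).

*Cost of the rounds.* We keep a list of the active edges and generate all insertions from it. At the start of round t we sort this list by index. Splitting the range of indices into z_t nearly equal intervals and sorting within each takes O(z_tλ_t) time. After sorting, the operations requested do not depend on the internal random choices of the data structures.

Let b_t be the number of insertions in round t, and note that z_t ≤ b_t. A try causes one insertion, and a mark causes at most two more. An edge of X_c at level j causes j+2 insertions. By Lemma 3.1,

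$$b_t\le\tau_t+2\sum_j(j+1)h_{j,t}.$$

There are at most 3n_j events at level j, so Lemma 3.2 and (2) give E[∑b_t] = O(m/p²).

The value λ_t is fixed before the tries of round t, and each try is decisive with conditional probability at least p. Hence E[∑τ_tλ_t] ≤ p⁻¹E[∑_{j,t}h_{j,t}λ_t]. Lemma 3.3 now gives E[∑b_tλ_t] = O(m/p³).

By the Fact and (1), the expected time for round t, given its insertions, is

$$O\big(f(b_t,m/p)+z_t\lambda_t\big)=O\big(b_t\lambda_t+b_t\log(1/p)\big).$$

The expected total is O(m/p³). Each draw in line 12 takes O(m/p) expected time, and its flat is found in O(m) time from the connected components of Y_{c,j}. This completes the implementation of RA.

*The remaining steps.* In line 5 of ROUGH, we draw edges by partially shuffling an array that holds T. We make the offers in batches of sizes 1, 2, 4, …, using one instance with equal weights for each class that receives an offer. Offers beyond the stopping point are ignored. By (1), an iteration with a acceptances takes O(a) expected time. This includes renumbering the edges of T if RA is called.

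The proof of Lemma 3.5 therefore gives O(m) expected time for ROUGH. The proof of Theorem 3.6, with O(m/p³) as the cost of a call to RA, gives O(m/ε³) for AS. □

As in Corollary 3.7, this yields ratio 3/2 in linear expected time. For graphs of bounded edge-arboricity it yields χ+1 forests in linear expected time, where the minimum-degree algorithm guarantees 2χ−1.

### 5.2 Matroid with a small covering number

When there are few colours, a try can inspect all of them.

**Theorem 5.2** *For a loopless matroid on n elements and 0 < ε ≤ 1, a partition into at most ⌈(1+ε)γ⌉ independent sets can be found deterministically with O(χn/ε + n/ε²) queries.*

*Proof.* In line 5 of RA, reserve the first colour c with e ∉ cl(Y_{c,ℓ(e)}), and mark e if there is none. Replace lines 12–13 by the output "fail".

Lemmas 3.1 and 3.3 and the counting arguments of Lemma 3.2 use no randomness. Every try is now decisive, so there are at most 4n/p tries. The modified algorithm therefore makes O(qn/p + n/p²) queries. In the proof of Theorem 3.4 we now have L = 0. Thus failure implies γ ≥ (1−14p)q by (5).

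In place of ROUGH, run the modified algorithm with p = 1/32 and q = 1, 2, 4, … until it outputs a partition. This happens for some q < 4γ, after O(χn) queries.

Then follow AS, ending each phase at its first failure. Inequality (6) holds with γ in place of d(F). Each phase has O(1) calls, all with q < 4γ. Summing their costs over p proves the theorem. □
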